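# Semidefinite Tests and the Edge Density Barrier: Size Lower Bounds in Combinatorial Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider detecting a hidden copy of an $s$-vertex graph, such as a clique, from $n$ samples of a $d$-dimensional Gaussian graphical model. Lu et al. (2018) showed that polynomially many statistical queries cannot detect edge weights $\theta$ far below $n^{-1/2}$, even when exhaustive search can. We prove unconditional lower bounds of this kind for tests that feed the exact sample covariance linearly into an arbitrary semidefinite program.

Let $s\le d^\alpha$ and $\theta=d^{-\delta}n^{-1/2}$ for a fixed $\delta>0$. If $\alpha<1/11$ and $n/d^3\to\infty$, every such test with vanishing errors has size $\exp(\Omega(d^{\delta/8}))$. If $\alpha<1/2$, $n$ is at most polynomial in $d$, and $\theta\le 1/(8s)$, the size must exceed $\exp(d^{\delta/5})$ for tests that keep their power when the sample covariance is shrunk toward the identity by a fraction $d^{-\delta/5}$. Both bounds come from a general theorem for Gaussian null distributions: after slight shrinkage, a semidefinite test on quadratic statistics is dominated by a polynomial whose degree is polylogarithmic in the size of the program and of the data.

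## 1. Introduction

A basic task in multivariate analysis is to decide whether a dependency graph contains a given structure. For a clique of size $s$ in a Gaussian graphical model, exhaustive search succeeds at edge weights of order $1/\sqrt{sn}$, up to logarithms and under scaling conditions (Neykov et al., 2016). Lu et al. (2018) proved that algorithms making polynomially many oracle queries need weights of order $1/\sqrt n$. They expressed the two rates as $1/\sqrt{\mu' n}$ and $1/\sqrt{\mu n}$, where $\mu'$ and $\mu$ are the strong and weak edge densities.

Convex optimization is one of the main motivations for the oracle model. However, an oracle may perturb each answer adversarially, whereas a convex program in practice receives the sample covariance itself. The difference can matter, since spectral methods sometimes need polynomially fewer samples than any efficient query algorithm (Dudeja & Hsu, 2021). The oracle bound therefore leaves open whether a well-designed semidefinite program can cross the edge density barrier.

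**Our Contribution:** First, we extend the barrier, up to logarithmic factors, to all polynomial-size semidefinite programs in which the sample covariance enters linearly. The program may have arbitrary auxiliary variables and real coefficients, and it need not be a relaxation of any combinatorial problem. For $s\le d^\alpha$ with $\alpha<1/11$ and $n/d^3\to\infty$, we assume nothing further about the test (Theorem 6). In the range $\alpha<1/2$, $\theta\le1/(8s)$ of Lu et al., with $n$ at most polynomial in $d$, we assume that the test rejects with a small relative margin (Corollary 5). Linear programs match these signal thresholds up to logarithmic factors (Theorem 7).

Second, we identify the reason. Under a Gaussian null, the set on which a semidefinite test on quadratic statistics rejects with a margin lies inside the rejection region of one low-degree polynomial (Theorem 3). This statement does not involve the alternative, so it also turns other low-degree lower bounds into lower bounds for such tests.

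**Related Work:** Lower bounds for planted problems are known for particular relaxations (Krauthgamer et al., 2015) and for the sum-of-squares hierarchy (Barak et al., 2016; Potechin & Rajendran, 2022). Hopkins et al. (2017) showed that robust sum-of-squares tests can be simulated by spectral methods. Hopkins (2018) conjectured that low-degree polynomials capture efficient noise-tolerant tests, and Choi et al. (2026) use this framework for Gaussian graph testing. The conjecture fails in general (Mao, 2026), but consequences of it have been proved for restricted classes, including eigenvalue tests (Hsieh et al., 2026; Chen & Li, 2026). We know of no earlier detection lower bound for arbitrary semidefinite acceptance regions.

Our proof draws on the theory of extended formulations. We use the factorization of Gouveia et al. (2013) and a rescaling in the spirit of Briët et al. (2015). Using entropy to approximate a positive semidefinite factor by low-degree squares is an idea of Lee et al. (2015). Their degree is polynomial in the inverse error, while we need it to be polylogarithmic. Brown-Cohen & Raghavendra (2020) treat linear programs that refute random constraint satisfaction problems. A recent preprint (arXiv:2612.35578) obtains exponential lower bounds, through bounded independence, for formulations that must handle every instance. Its methods may overlap with Lemma 9, and we claim no priority for that lemma.

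**Notation:** We write $|\cdot|$ for the Euclidean norm, the Frobenius norm or the cardinality. Let $G$ be a standard Gaussian vector, and let $\|f\|_p=(\mathbb E|f(G)|^p)^{1/p}$. The Ornstein–Uhlenbeck semigroup is
$$U_af(x)=\mathbb E f(e^{-a}x+\sigma_aG),\qquad \sigma_a^2=1-e^{-2a}.$$
It contracts every $L_p$ norm, preserves positive semidefiniteness, and multiplies Hermite polynomials of degree $j$ by $e^{-aj}$. The letters $C$ and $\kappa$ denote large and small positive absolute constants.

**Organization:** In §2 we define the problem and the class of tests. The lower and upper bounds are in §3. The two longer proofs are in the appendices.

## 2. Background

### 2.1. Combinatorial Inference Problems

We observe independent $x_1,\dots,x_n\sim N_d(0,\Theta^{-1})$ and set $\widehat\Sigma=n^{-1}\sum_i x_ix_i^\top$. Let $\mathcal E$ be a family of edge sets on $[d]$. Each $S\in\mathcal E$ has adjacency matrix $A_S$ and a vertex set $V(S)$ of size at most $s$. We test
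$$\mathrm H_0:\Theta=I\qquad\text{versus}\qquad \mathrm H_1:\Theta=I+\theta A_S\ \text{ for some }S\in\mathcal E .$$
The corresponding laws are $\mathbb P_0$ and $\mathbb P_S$. For a prior $\pi$ on $\mathcal E$, let $\mathbb P_\pi=\mathbb E_{S\sim\pi}\mathbb P_S$.

**Definition 1** (Overlap Ratio)**.** *A prior $\pi$ has overlap ratio $\zeta$ if, for independent $S,S'\sim\pi$, the variable $J=|V(S)\cap V(S')|$ satisfies $\mathbb P(J\ge j)\le\zeta^{-j}$ for all integers $j\ge0$.*

This plays the role of the vertex cut ratio of Lu et al. for an empty null graph. The uniform prior on all copies of an $s$-vertex graph $H$ without isolated vertices has overlap ratio $d/s^2$, because $\mathbb P(J\ge j)\le\binom sj(s/d)^j$. Cliques and nearest neighbor graphs are special cases. When $d\ge2s$, two copies can share exactly one edge, so $\mu\asymp1$ and the barrier is at $1/\sqrt n$.

### 2.2. Semidefinite Computational Model

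The likelihood ratio $d\mathbb P_\pi/d\mathbb P_0$ is a convex function of $\widehat\Sigma$, so likelihood ratio tests accept on convex sets. We measure the complexity of a test by the size of a program describing that set.

**Definition 2** (Semidefinite Test)**.** *A set $K\subseteq\mathbb R^N$ has size at most $R$ if*
$$K=\{z:\ \mathcal L(z,u)\succeq0\ \text{ for some }u\},$$
*where $\mathcal L$ is an affine map into the symmetric $R\times R$ matrices and $u$ has any finite dimension. A semidefinite test of size $R$ accepts $\mathrm H_0$ exactly when $\widehat\Sigma$ lies in such a set.*

The class contains linear programs with $R$ inequalities and thresholds on the spectral norm of $\widehat\Sigma-I$. By duality, it contains upper thresholds on the maximum of any strictly feasible semidefinite program whose objective is affine in $\widehat\Sigma$ and whose constraints are fixed. It does not allow arbitrary nonlinear preprocessing of $\widehat\Sigma$.

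To express a margin we use the shrunken covariance
$$\widehat\Sigma_\tau=(1-\tau)\widehat\Sigma+\tau I .$$
If a test accepts when $f(\widehat\Sigma-I)\le c$ for a positively homogeneous $f$, then $\widehat\Sigma_\tau\notin K$ means that the statistic exceeds $c/(1-\tau)$.

## 3. Main Results

We first compare semidefinite tests with polynomials and derive the lower bounds. We then give linear programs that nearly attain the resulting signal thresholds.

### 3.1. A General Computational Lower Bound

**Theorem 3.** *Let $\phi:\mathbb R^M\to\mathbb R^N$ be a polynomial map of degree at most two, and let $K\subseteq\mathbb R^N$ have size at most $R$. Let $a\in(0,1/2]$ and $\epsilon\in(0,1]$, and suppose that $\mathbb P(\phi(G)\notin K)\le\epsilon$. Then there is a nonnegative polynomial $p$ on $\mathbb R^M$ with*
$$\deg p\le Ca^{-3}\log^7\frac{3RM}{a\epsilon},\qquad \|p\|_2\le C\sqrt\epsilon,$$
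*such that $p(y)\ge1$ for every $y$ with $U_{2a}\phi(y)\notin K$.*

*Proof.* Each accepted point has a positive semidefinite certificate. We approximate the smoothed certificate by a matrix polynomial that is positive semidefinite everywhere, and build $p$ from its violations of the linear constraints. The complete argument is in Appendix A. □

Suppose a random vector $Y$ satisfies $\mathbb Eq(Y)\le\Lambda\|q\|_2$ for all polynomials $q$ of this degree. Then Theorem 3 gives
$$\mathbb P\big(U_{2a}\phi(Y)\notin K\big)\le C\Lambda\sqrt\epsilon. \tag{1}$$
For combinatorial inference, $\Lambda$ is controlled by the overlap ratio.

**Theorem 4.** *Let $\pi$ have overlap ratio $\zeta\ge4$. Let $K$ have size at most $R$, with $\mathbb P_0(\widehat\Sigma\notin K)\le\epsilon$ for some $\epsilon\in(0,1]$. Let $\tau\in(0,1/2]$ and $t=\log(3Rnd/(\tau\epsilon))$. If*
$$\theta\le\frac{\kappa\,\tau^{3/2}\log\zeta}{t^{7/2}\sqrt n}\wedge\frac1{8s},$$
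*then $\mathbb P_\pi(\widehat\Sigma_\tau\notin K)\le C\sqrt\epsilon$.*

*Proof.* We start with a moment bound. Suppose $x\ge0$ and $4x\sqrt k\le\log\zeta$. Since $l!\le k^l$ for $l\le k$,
$$\mathbb E\sum_{l\le k}\frac{(xJ)^{2l}}{l!}\le\mathbb E\sum_{l\ge0}\frac{(\sqrt k\,xJ)^{2l}}{(l!)^2}\le\mathbb Ee^{2\sqrt k\,xJ}\le\sum_{j\ge0}\zeta^{-j/2}\le2. \tag{2}$$

Let $D_S=(I+\theta A_S)^{-1}-I=\sum_{l\ge1}(-\theta A_S)^l$. This matrix is supported on $V(S)\times V(S)$. The entries of $A_S^l$ are at most $s^{l-1}$, so
$$\max_{u,v}|(D_S+\theta A_S)_{uv}|\le\theta/7,\qquad\max_{u,v}|(D_S)_{uv}|\le8\theta/7. \tag{3}$$
Let $L_S$ be the likelihood ratio of one observation. Gaussian integration gives
$$\chi:=\mathbb E_0L_SL_{S'}=\det(I-D_SD_{S'})^{-1/2}.$$
Every index in a nonzero term of $\operatorname{tr}(D_SD_{S'})^l$ lies in $V(S)\cap V(S')$. This trace is therefore at most $z^l$ in absolute value, where $z=(8\theta J/7)^2\le1/49$. Expanding the log-determinant yields
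$$|\chi-1|\le(1-z)^{-1/2}-1\le\theta^2J^2. \tag{4}$$

Following Brennan et al. (2021), expand
$$\prod_{i=1}^nL_S(x_i)=\sum_{F\subseteq[n]}\prod_{i\in F}(L_S(x_i)-1).$$
Terms with different $F$ are orthogonal under $\mathbb P_0$, and those with $|F|>k$ are orthogonal to all polynomials of degree at most $k$. By Cauchy–Schwarz, the data under $\mathbb P_\pi$ satisfy the hypothesis of (1) at degree $k$ with
$$\Lambda^2=\sum_{l\le k}\binom nl\mathbb E(\chi-1)^l\le\mathbb E\sum_{l\le k}\frac{(\theta\sqrt n\,J)^{2l}}{l!}.$$

Take $M=nd$, $\phi=\widehat\Sigma$ and $e^{-4a}=1-\tau$. Then $U_{2a}\phi=\widehat\Sigma_\tau$, and the degree in Theorem 3 is $k\le C\tau^{-3}t^7$. For small $\kappa$, (2) gives $\Lambda^2\le2$, and (1) completes the proof. □

**Corollary 5** (Hidden Copies of a Graph)**.** *Fix $\alpha<1/2$ and $\eta,\delta>0$. Let $\pi$ be uniform on the copies of a graph with $s\le d^\alpha$ vertices. Suppose that $n\le d^\eta$, $\theta\le1/(8s)$, and that a semidefinite test of size $R$ has type I error tending to zero as $d\to\infty$. Then $\mathbb P_\pi(\widehat\Sigma_\tau\notin K)\to0$ in each of the following cases.*

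*(i) $R\le d^\eta$, $\tau\in(0,1/2]$ is fixed, and $\theta\le\kappa'/(\sqrt n\log^{5/2}d)$, where $\kappa'>0$ depends only on $\alpha,\eta,\tau$.*

*(ii) $R\le\exp(d^{\delta/5})$, $\tau=d^{-\delta/5}$, and $\theta\le d^{-\delta}/\sqrt n$.*

*Proof.* Apply Theorem 4 with $\zeta=d^{1-2\alpha}$, taking $\epsilon$ to be the larger of the type I error and $1/d$. In case (i), $t=O(\log d)$. In case (ii), $t\le2d^{\delta/5}$ for large $d$, so $\tau^{3/2}t^{-7/2}\ge2^{-7/2}d^{-\delta}$, while $\log\zeta\to\infty$. □

Corollary 5 leaves room for a test whose statistic concentrates so sharply that a tiny relative change suffices. For smaller graphs and larger samples, we can exclude this too.

**Theorem 6** (Lower Bound without a Margin)**.** *Fix $\alpha<1/11$. Let $\pi$ be uniform on the copies of a graph with $s\le d^\alpha$ vertices, and let $d\to\infty$ with $n/d^3\to\infty$. Suppose that a semidefinite test of size $R$ has type I error tending to zero, and that*
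$$\theta\le\frac{\kappa}{\sqrt n\,\log^8(Rd)}.$$
*Then $\mathbb P_\pi(\widehat\Sigma\notin K)\to0$. In particular, a test with vanishing errors at $\theta=d^{-\delta}/\sqrt n$ has size $\exp(\Omega(d^{\delta/8}))$.*

*Proof.* We apply Theorem 3 inside a random block containing the hidden graph, and undo the shrinkage on the graph's own vertices. Averaging over blocks spreads the remaining shrinkage so thinly that no convex set can notice it. The complete argument is in Appendix B. □

Corollary 5 and Theorem 6 also cover the third example of Lu et al., where the null graph is a triangle, when its weights equal $\theta$. In both results $n\theta^2\to0$. By (4), the chi-square divergence of such a null law from $\mathbb P_0$ is at most $(1+9\theta^2)^n-1\to0$.

### 3.2. Upper Bounds

The following tests interpolate between an entrywise test and the local summation test of Lu et al. For $2\le r\le s$, let
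$$K_r=\Big\{\Sigma:\ r^{-1}\mathbf 1_F^\top\Sigma\,\mathbf 1_F\ge1-\theta(r-1)/4\ \text{ for all }F\subseteq[d],\ |F|=r\Big\}.$$
This is a polyhedron of size at most $\binom dr$.

**Theorem 7.** *Suppose that every $S\in\mathcal E$ contains an $r$-clique and that $C\sqrt{\log d/(rn)}\le\theta\le1/(8s)$. Then, for all $S\in\mathcal E$ and $\tau\in[0,1/2]$,*
$$\mathbb P_0(\widehat\Sigma\notin K_r)\le1/d,\qquad\mathbb P_S(\widehat\Sigma_\tau\in K_r)\le1/d.$$

*Proof.* Put $x=\theta(r-1)$, so that $nx^2\ge C^2r\log d/4$. We use $\mathbb P(|\chi_n^2/n-1|>u)\le2e^{-nu^2/8}$ for $u\le1$. A union bound shows that the type I error is at most $2d^re^{-nx^2/128}$.

If $F$ spans a clique of $S$, its statistic has law $v\chi_n^2/n$. By (3), $v\le1-x+r\theta/7\le1-5x/7$. Except with probability $2e^{-nx^2/200}$, the statistic is at most $1-18x/35$. After shrinkage it is at most $1-9x/35<1-x/4$. □

With $r=2$, fewer than $d^2$ inequalities succeed at $\theta\asymp\sqrt{\log d/n}$. Under the hypotheses of Corollary 5(i) or Theorem 6, no polynomial-size semidefinite test improves on this by more than a power of $\log d$.

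Now consider cliques in the setting of Theorem 6, with $\theta=d^{-\delta}/\sqrt n$ and $s\ge Cd^{2\delta}\log d$. The smallest size $R^*$ of a semidefinite test with vanishing errors satisfies
$$\Omega(d^{\delta/8})\le\log R^*\le O(d^{2\delta}\log^2d).$$

## 4. Conclusion

Up to logarithmic factors, the edge density barrier applies to polynomial-size semidefinite tests that see the exact sample covariance. We proved this with a small margin in the range of Lu et al. for polynomially bounded $n$, and with no margin when $\alpha<1/11$ and $n/d^3\to\infty$. It remains open to remove the margin in the whole range, to sharpen the logarithmic factors, and to allow nonlinear preprocessing.

## References

Ball, K. The reverse isoperimetric problem for Gaussian measure. *Discrete & Computational Geometry*, 1993.

Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A., and Potechin, A. A nearly tight sum-of-squares lower bound for the planted clique problem. In *FOCS*, 2016.

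Brennan, M., Bresler, G., Hopkins, S., Li, J., and Schramm, T. Statistical query algorithms and low-degree tests are almost equivalent. In *COLT*, 2021.

Briët, J., Dadush, D., and Pokutta, S. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 2015.

Brown-Cohen, J. and Raghavendra, P. Extended formulation lower bounds for refuting random CSPs. In *SODA*, 2020.

Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 2016.

Chen, X. and Li, S. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728, 2026.

Choi, I., Patil, P., and Rinaldo, A. On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995, 2026.

Dudeja, R. and Hsu, D. Statistical query lower bounds for tensor PCA. *JMLR*, 2021.

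Eskenazis, A. and Ivanisvili, P. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 2020.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578, 2026.

Gouveia, J., Parrilo, P., and Thomas, R. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 2013.

Hopkins, S. *Statistical Inference and the Sum of Squares Method.* PhD thesis, Cornell University, 2018.

Hopkins, S., Kothari, P., Potechin, A., Raghavendra, P., Schramm, T., and Steurer, D. The power of sum-of-squares for detecting hidden structures. In *FOCS*, 2017.

Hsieh, J.-T., Kane, D., Kothari, P., Li, J., Mohanty, S., and Tiegel, S. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.

Jiang, T. and Li, D. Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability*, 2015.

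Krauthgamer, R., Nadler, B., and Vilenchik, D. Do semidefinite relaxations solve sparse PCA up to the information limit? *Annals of Statistics*, 2015.

Kunisky, D., Wein, A., and Bandeira, A. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

Lee, J., Raghavendra, P., and Steurer, D. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

Lu, H., Cao, Y., Yang, Z., Lu, J., Liu, H., and Wang, Z. The edge density barrier: computational-statistical tradeoffs in combinatorial inference. In *ICML*, 2018.

Mao, S. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

Neykov, M., Lu, J., and Liu, H. Combinatorial inference for graphical models. arXiv:1608.03045, 2016.

Potechin, A. and Rajendran, G. Sub-exponential time sum-of-squares lower bounds for principal components analysis. In *NeurIPS*, 2022.

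Weissler, F. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *Journal of Functional Analysis*, 1979.

## A. Proof of Theorem 3

We use two forms of hypercontractivity. The real form gives $\|g\|_q\le(q-1)\|g\|_2$ for $q\ge2$ and polynomials $g$ of degree at most two.

For the complex form, let $\mathcal N_z$ multiply the Hermite component of degree $j$ by $z^j$. Weissler (1979) showed that $\mathcal N_z$ is a contraction on Gaussian $L_8$, in every dimension, when $|z\pm3i/\sqrt7|\le4/\sqrt7$ for both signs. This lens is the region $|\arg\frac{1-z}{1+z}|\le\arccos(3/4)$, and $\arccos(3/4)>\pi/6$.

### A.1. Two Approximation Lemmas

The first lemma uses a conformal map of the lens, as in Eskenazis & Ivanisvili (2020).

**Lemma 8.** *Let $f$ be real and measurable with $|f|\le1$, and let $b,\beta\in(0,1]$. There is a real polynomial $q$ of degree at most $Cb^{-3}\log(3/(b\beta))$ with $\|U_bf-q\|_8\le\beta$.*

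*Proof.* For $|w|<1$, define $z(w)$ by
$$\frac{1-z}{1+z}=\Big(\frac{1-w}{1+w}\Big)^{1/3}.$$
This analytic function takes values in the lens, has real Taylor coefficients, and vanishes at $0$. Hence $\mathcal N_{z(w)}f=\sum_jq_jw^j$, where $q_j$ is a real polynomial of degree at most $j$. Cauchy's formula gives $\|q_j\|_8\le1$.

The point $w\in(0,1)$ with $z(w)=e^{-b}$ satisfies $\frac{1-w}{1+w}=\tanh^3(b/2)$, so $1-w\ge b^3/10$. Truncating the series after $j=k$ leaves an error of at most $10b^{-3}e^{-kb^3/10}$. □

The second lemma keeps the approximation positive semidefinite at every point, including points far outside the bulk of the Gaussian measure.

**Lemma 9.** *Let $B$ be a measurable function into the symmetric $R\times R$ matrices with $0\preceq B\preceq I$, and let $a,\beta\in(0,1]$. There is a matrix polynomial $P$ of degree at most $Ca^{-3}\log^7(3R/(a\beta))$ such that $P(x)\succeq0$ for all $x$ and $\|U_aB-P\|_4\le\beta$.*

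*Proof.* Put $L=\lceil\log(16R^2/\beta^4)\rceil$, $b=a/(3L^2)$ and $T=U_b$. For any function with $0\preceq B\preceq I$, define
$$m(B)=\mathbb E\operatorname{tr}B(G),\qquad\Phi(B)=\mathbb E\operatorname{tr}[B(G)\log B(G)].$$
Then $m(TB)=m(B)$. Jensen's inequality for the eigenvalues gives
$$-m(B)\log\frac R{m(B)}\le\Phi(B)\le0. \tag{5}$$

*Removing one square.* Let $B'=TB-(T\sqrt B)^2$. We claim that
$$0\preceq B'\preceq I,\qquad m(B')\le\Phi(B)-\Phi(TB). \tag{6}$$
Let $G'=e^{-b}G+\sigma_bG_1$, with $G_1$ an independent copy of $G$. Then
$$B'(G)=\mathbb E\big[(\sqrt B(G')-T\sqrt B(G))^2\mid G\big]\succeq0,$$
and $B'\preceq TB\preceq I$. A conditional mean minimizes squared error, so
$$m(B')\le\mathbb E\big|\sqrt{B(G')}-\sqrt{TB(G)}\big|^2.$$

The inequality $\log u\le u-1$, at $u=\sqrt{y/x}$, gives $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$. Apply this to each pair of eigenvalues of matrices $X,Y\succeq0$, weighted by the squared inner product of their eigenvectors. When the range of $X$ lies in that of $Y$, we obtain
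$$|\sqrt X-\sqrt Y|^2\le\operatorname{tr}(X\log X-X\log Y-X+Y).$$
Take $X=B(G')$ and $Y=TB(G)=\mathbb E[X\mid G]$. The range condition holds almost surely, and the expectation of the right side is $\Phi(B)-\Phi(TB)$. This proves (6).

*Iteration.* Start with $B_0=B$, and stop once $m(B_i)\le Re^{-L}$. If we have not stopped, (5) shows that $\Phi$ falls by at most $Lm(B_i)$ along $B_i,TB_i,\dots,T^{3L}B_i$. So some $j<3L$ satisfies
$$\Phi(T^jB_i)-\Phi(T^{j+1}B_i)\le m(B_i)/3.$$
Set $F_i=\sqrt{T^jB_i}$ and $B_{i+1}=T^{j+1}B_i-(TF_i)^2$. By (6), $0\preceq B_{i+1}\preceq I$ and $m(B_{i+1})\le m(B_i)/3$.

Since $m(B_0)\le R$, we stop at some $B_*$ after at most $L$ stages and at most $3L^2$ applications of $T$. As $U_a=T^{3L^2}$, there are integers $n_i,n_*\ge0$ with
$$U_aB=\sum_iT^{n_i}\big[(TF_i)^2\big]+T^{n_*}B_*.$$
Because $|B_*|^2\le\operatorname{tr}B_*\le R$, we have $\|B_*\|_4^4\le R\,m(B_*)\le(\beta/2)^4$.

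*Polynomial factors.* Apply Lemma 8 to the entries of $F_i$ with accuracy $\beta/(6LR)$. This gives a symmetric matrix polynomial $Q_i$ with $\|Q_i-TF_i\|_8\le\beta/(6L)$. Since $TF_i$ has operator norm at most one,
$$|Q_i^2-(TF_i)^2|\le2|Q_i-TF_i|+|Q_i-TF_i|^2.$$
Hence $\|Q_i^2-(TF_i)^2\|_4\le\beta/(2L)$. The polynomial $P=\sum_iT^{n_i}[Q_i^2]$ is positive semidefinite everywhere and has the stated accuracy. Its degree is at most $Cb^{-3}\log(18LR/(b\beta))$, which is within the stated bound. □

### A.2. Construction of the Polynomial

If $\epsilon\ge1/4$, take $p=1$. Assume now that $\epsilon<1/4$.

By restricting $K$ to the affine hull of the image of $\phi$, we may assume that this hull is $\mathbb R^N$. The restriction does not increase the size. Call a polynomial $g$ *valid* if $g=\ell\circ\phi$ for an affine function $\ell$ that is nonnegative on $K$.

**Step 1: A bounded factorization.** Take a relative interior point of $\mathcal F=\{(z,u):\mathcal L(z,u)\succeq0\}$. If $v$ is in the kernel of $\mathcal L$ at this point, the affine function $v^\top\mathcal Lv$ is nonnegative on $\mathcal F$ and vanishes there. Thus $\mathcal Lv=0$ on $\mathcal F$, and hence on its affine hull.

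After removing this common kernel, the program is strictly feasible on the hull. By semidefinite duality, every affine function that is nonnegative on $\mathcal F$ equals $\operatorname{tr}(A\mathcal L)+c$ there, with $A\succeq0$ and $c\ge0$.

For $\phi(x)\in K$, let $X(x)=\mathcal L(\phi(x),u(x))\oplus1$, where $u(x)$ is the feasible point of least norm. This function is semialgebraic, hence measurable. Each valid $g$ satisfies $g=\operatorname{tr}(AX)$ on $\phi^{-1}(K)$ for some $A\succeq0$.

Choose $\Omega_1\subseteq\phi^{-1}(K)$, of Gaussian measure at least $1-2\epsilon$, on which $X$ is bounded. Almost everywhere on $\Omega_1$, the range of $X$ lies in that of $\mathbb E[\mathbf 1_{\Omega_1}X]$. Restricting to that range and applying a congruence, we may assume $\mathbb E[\mathbf 1_{\Omega_1}X]=I$, of order at most $2R$. Then
$$\operatorname{tr}A=\mathbb E[\mathbf 1_{\Omega_1}g]\le\|g\|_2 .$$

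Let $\Omega=\Omega_1\cap\{\operatorname{tr}X\le2R/\epsilon\}$ and $B=\frac\epsilon{2R}\mathbf 1_\Omega X$. Then $0\preceq B\preceq I$, and $\mathbb P(G\notin\Omega)\le3\epsilon$ by Markov's inequality. Every valid $g$ has a matrix $A_g\succeq0$ with
$$\mathbf 1_\Omega\,g=\operatorname{tr}(A_gB)\ \text{ a.e.},\qquad|A_g|\le(2R/\epsilon)\|g\|_2. \tag{7}$$

**Step 2: The contribution of $\Omega^c$.** Let $H_\iota$, $|\iota|\le2$, be the orthonormal Hermite polynomials of degree at most two. For $g$ of degree at most two, define vectors $\hat g(x)$ and $h(x)=h^{(a)}(x)$ by
$$\hat g_\iota(x)=\mathbb E\big[g(e^{-a}x+\sigma_aG)H_\iota(G)\big],\qquad h^{(a)}_\iota(x)=\mathbb E\big[\mathbf 1_{\Omega^c}(e^{-a}x+\sigma_aG)H_\iota(G)\big].$$
The entries of $\hat g$ are polynomials of degree at most two. Parseval's identity and Bessel's inequality give
$$U_a(\mathbf 1_{\Omega^c}g)=\langle h,\hat g\rangle,\qquad|\hat g|^2=U_a(g^2),\qquad|h|^2\le U_a\mathbf 1_{\Omega^c}. \tag{8}$$
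In particular, $\|h\|_4^4\le3\epsilon$ and $\|\hat g\|_8\le\|g\|_8\le7\|g\|_2$.

We also need the pointwise bound
$$\|g\|_2\le Ca^{-1}(M+|x|^2)\,|\hat g(x)|. \tag{9}$$
Write $g(z)=c+\langle v,z\rangle+\langle Q,zz^\top-I\rangle$ with $Q$ symmetric, so that $\|g\|_2^2=c^2+|v|^2+2|Q|^2$. Put $x'=e^{-a}x$. The quadratic, linear and constant Hermite parts of $g(x'+\sigma_a\,\cdot)$ have coefficients
$$\sigma_a^2Q,\qquad\sigma_a(v+2Qx'),\qquad c+\langle v,x'\rangle+x'^\top Qx'-e^{-2a}\operatorname{tr}Q.$$
Each has norm at most $|\hat g(x)|$. Solving successively for $Q$, $v$ and $c$, and using $\sigma_a^2\ge a$, proves (9).

**Step 3: Polynomial approximation.** Let $\beta=(a\epsilon/(3RM))^{C_1}$ for a large absolute constant $C_1$. Take $P$ from Lemma 9.

Splitting the noise into two steps of length $a/2$ gives
$$h_\iota^{(a)}=(\sigma_a/\sigma_{a/2})^{|\iota|}\,U_{a/2}h_\iota^{(a/2)},$$
because the noise of the second step has correlation $\sigma_{a/2}/\sigma_a$ with the total noise. The prefactor is at most $2$, and $|h_\iota^{(a/2)}|\le1$. Applying Lemma 8 to each of the at most $(M+1)^2$ entries gives a polynomial vector $\tilde h$ with $\|\tilde h-h\|_8\le\beta$. Both $P$ and $\tilde h$ have degree within the bound of the theorem.

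Let $\mathcal V$ be the linear space of pairs $(A,g)$, with $A$ symmetric and $\deg g\le2$, such that $\operatorname{tr}(AB)=\mathbf 1_\Omega g$ a.e. Give it the norm $(|A|^2+\|g\|_2^2)^{1/2}$. Since $\Omega$ has positive measure, $A$ determines $g$, so $\dim\mathcal V\le4R^2$. For $(A,g)\in\mathcal V$, define the polynomial
$$r_{A,g}=\operatorname{tr}(AP)-U_ag+\langle\tilde h,\hat g\rangle. \tag{10}$$
It depends linearly on $(A,g)$. By (8), it vanishes when $P,\tilde h$ are replaced by $U_aB,h$. Hölder's inequality therefore gives
$$\|r_{A,g}\|_4\le\beta(|A|+7\|g\|_2).$$

Let $\Gamma$ be the sum of $r_{A,g}^2$ over an orthonormal basis of $\mathcal V$. Then $\|\Gamma\|_2\le256R^2\beta^2$. By Cauchy–Schwarz and (7), every valid $g$ and every $x$ satisfy
$$|r_{A_g,g}(x)|\le(3R/\epsilon)\,\|g\|_2\sqrt{\Gamma(x)}. \tag{11}$$

Define the nonnegative polynomial
$$\Psi(x)=|\tilde h(x)|^2+\epsilon|x|^2/M+\Gamma(x)/\beta.$$
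The estimates above give $\|\Psi\|_2\le C\sqrt\epsilon$.

Put $c_0=1/20000$, and suppose that $\Psi(x)\le c_0^2$. Then $|\tilde h(x)|\le c_0$, $|x|^2\le M/\epsilon$ and $\Gamma(x)\le\beta$. For large $C_1$, (9) and (11) give $|r_{A_g,g}(x)|\le c_0|\hat g(x)|$. Since $\operatorname{tr}(A_gP(x))\ge0$, (10) yields
$$\Psi(x)\le c_0^2\quad\Longrightarrow\quad U_ag(x)\ge-2c_0|\hat g(x)|\ \text{ for every valid }g. \tag{12}$$

**Step 4: Separation.** Suppose that $U_{2a}\phi(y)\notin K$. Since $K$ is convex, some nonzero affine function $\ell$ is nonnegative on $K$ and nonpositive at this point. Thus $g=\ell\circ\phi$ is valid, is not identically zero, and satisfies $U_{2a}g(y)\le0$.

Let $x=e^{-a}y+\sigma_aG$, $f=U_ag(x)$ and $v^2=U_{2a}(g^2)(y)>0$. Then $f$ has degree at most two in $G$, with $\mathbb Ef\le0$, and $\mathbb E|\hat g(x)|^2=v^2$. The squared correlation of $G$ with the total noise in $U_{2a}$ is $1/(1+e^{2a})\ge1/4$. Conditioning on $G$ therefore multiplies each Hermite component of degree at most two by at least $1/4$, so $\|f\|_2\ge v/4$.

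Hölder's inequality and hypercontractivity give $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2\ge\|f\|_2/9$. Since $\mathbb Ef\le0$, the negative part of $f$ has mean at least $\|f\|_2/18$. By the Paley–Zygmund and Markov inequalities,
$$\mathbb P(f\le-v/144)\ge\frac1{1296},\qquad\mathbb P(|\hat g(x)|>60v)\le\frac1{3600}.$$
With probability at least $1/3000$, we thus have $f<-2c_0|\hat g(x)|$, and then $\Psi(x)>c_0^2$ by (12).

Hence $U_a\Psi(y)\ge c_0^2/3000$. The polynomial $p=3000\,c_0^{-2}\,U_a\Psi$ has all the required properties. □

## B. Proof of Theorem 6

We use three published facts.

**(F1)** If $n/d^3\to\infty$, then under $\mathbb P_0$ the matrix $\sqrt n(\widehat\Sigma-I)$ is within $o(1)$ in total variation of a symmetric matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it (Jiang & Li, 2015; Bubeck et al., 2016).

**(F2)** Enlarging a convex subset of $\mathbb R^m$ by Euclidean distance $\varrho$ increases its standard Gaussian measure by at most $Cm^{1/4}\varrho$. This is the integrated form of the surface area bound of Ball (1993).

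**(F3)** Let $\nu,\nu'$ be independent copies of a bounded random vector, independent of $G$. Every polynomial $q$ of degree at most $k$ satisfies $\mathbb Eq(G+\nu)\le\Lambda\|q\|_2$, where $\Lambda^2=\sum_{l\le k}\mathbb E\langle\nu,\nu'\rangle^l/l!$ (Kunisky et al., 2019).

**Step 1: Reduction to a Gaussian shift.** Use the coordinates $\sqrt n\,\widehat\Sigma_{uv}$ for $u<v$ and $\sqrt{n/2}\,(\widehat\Sigma_{uu}-1)$. We call their indices *pairs*. This affine change preserves the size of $K$. By (F1), the null law is within $o(1)$ in total variation of that of a standard Gaussian vector $Z$.

Under $\mathbb P_S$, write $\widehat\Sigma=\Sigma_S^{1/2}\widehat\Sigma_0\Sigma_S^{1/2}$, where $\Sigma_S=I+D_S$ and $\widehat\Sigma_0$ has the null law. Apply (F1) to $\widehat\Sigma_0$. The limiting matrix is orthogonally invariant. In an eigenbasis of $\Sigma_S$, with eigenvalues $\lambda_i$, conjugation multiplies the variance of entry $(i,j)$ by $\lambda_i\lambda_j$. By (3),
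$$\sum_{i,j}(\lambda_i\lambda_j-1)^2\le Cd\,|D_S|^2\le Cds^2/n\to0.$$
So conjugation changes the law by $o(1)$ in total variation.

Uniformly in $S$, the alternative is therefore within $o(1)$ of the law of $Z+\Delta_S$. Here $\Delta_S$ is deterministic, is supported on pairs inside $V=V(S)$, and has entries of magnitude at most $2\theta\sqrt n$. We know that $\mathbb P(Z\notin K)\to0$, and must show that $\mathbb P(Z+\Delta_S\notin K)\to0$ for $S\sim\pi$.

**Step 2: Working inside a block.** Put $t=\log(Rd)$, $\sigma^2=\kappa t^{-8}$ and $\rho=\sqrt{1-\sigma^2}$. Then $\theta\sqrt n\le\sigma^2$ and $1-\rho\le\sigma^2$.

Independently of $Z$, draw a uniform set $W$ of $w=4s^2$ vertices, and then a uniform copy $S$ inside $W$. Thus $S\sim\pi$, and given $W$ its law has overlap ratio $4$. For a vertex set $F$, let $Z_F$ agree with $Z$ on pairs inside $F$ and vanish elsewhere.

Condition on $(Z,W)$. For $x$ indexed by the pairs inside $W$, define
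$$\phi(x)=Z-(1-\rho)Z_W+\sigma x .$$
Unconditionally, $\phi(G)$ is standard Gaussian. Hence
$$\epsilon(Z,W)=\max\big\{1/d,\ \mathbb P(\phi(G)\notin K\mid Z,W)\big\}$$
has mean $o(1)$. Apply Theorem 3 with this $\epsilon$ and with $e^{-2a}=1/2$. The degree is $k\le Ct^7$, and $U_{2a}\phi(y)=\phi(y/2)$.

We use the shift
$$\nu_S=\frac2\sigma\big(\Delta_S+(1-\rho)Z_V\big).$$
With probability $1-o(1)$, all entries of $Z$ are at most $3\sqrt{\log d}$ in magnitude. On this event the entries of $\nu_S$ are at most $10\sigma\sqrt t$ in magnitude, so
$$|\langle\nu_S,\nu_{S'}\rangle|\le(10\sigma\sqrt t\,J)^2.$$
For small $\kappa$ we have $40\sigma\sqrt{tk}\le\log4$. By (F3) and (2), conditionally on $(Z,W)$, the vector $Y=G+\nu_S$ satisfies the hypothesis of (1) with $\Lambda^2\le2$.

Averaging (1) over $(Z,W)$ shows that, with probability $1-o(1)$, the set $K$ contains
$$\phi(Y/2)=Z+\Delta_S-(1-\rho)(Z_W-Z_V)+\sigma G/2.$$
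The same holds with $-G$ in place of $G$. By convexity, with probability $1-o(1)$,
$$Z+\Delta_S-(1-\rho)(Z_W-Z_V)\in K. \tag{13}$$

**Step 3: Averaging over blocks.** Given $(Z,S)$, the set $W$ is a uniform superset of $V$ of size $w$. With probability $1-o(1)$ over $(Z,S)$, at least half of these supersets satisfy (13). Averaging over those that do gives $Z+\Delta_S-\xi\in K$. The vector $\xi$ vanishes on pairs inside $V$, and on every other pair $e$,
$$|\xi_e|\le2\,\mathbb P(e\subseteq W\mid S)\,|Z_e|.$$

Let $I_1$ consist of the pairs with exactly one distinct vertex outside $V$, including diagonal pairs. Let $I_2$ consist of those with two. Then $|I_1|\le2sd$ and $|I_2|\le d^2$, and the inclusion probabilities are at most $w/d$ and $(w/d)^2$ respectively. With probability $1-o(1)$, the restrictions of $\xi$ to $I_1$ and $I_2$ therefore have norms at most
$$\varrho_1=Cw\sqrt{s/d},\qquad\varrho_2=Cw^2/d.$$

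Let $\mathcal B_i$ be the ball of radius $\varrho_i$ in the coordinates $I_i$. We have shown that
$$\mathbb P(Z+\Delta_S\in K+\mathcal B_1+\mathcal B_2)\to1.$$

Now condition on $S$. For any convex set $K'$, a slice of $K'+\mathcal B_i$ along the coordinates $I_i$ is the corresponding slice of $K'$ enlarged by $\varrho_i$. Applying (F2) to these slices, first for $i=2$ and then for $i=1$, removes both balls. The total loss in probability is at most
$$C\big[(sd)^{1/4}\varrho_1+d^{1/2}\varrho_2\big]\le C\big[s^{11/4}d^{-1/4}+s^4d^{-1/2}\big].$$
This tends to zero because $\alpha<1/11$. Hence $\mathbb P(Z+\Delta_S\in K)\to1$, which proves the theorem. □
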